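# Online Updating Huber Regression with the Largest Possible Number of Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Many online updating methods reduce each batch of a data stream to a few statistics and keep only their running sums. For Huber regression, the existing guarantee that such a method matches the full-data Oracle estimator requires $b=o(\sqrt N)$, where $b$ is the number of batches and $N$ is the total sample size. This paper determines how many batches can be tolerated, for Huber and quantile regression in fixed dimension. If the error density has smoothness $s\ge0$, some average of local estimators matches the Huber Oracle if and only if $b=o(N^{(s+1)/(s+2)}\log N)$. If the density is analytic, batches of size of order $(\log N)^2/\log\log N$ are necessary and sufficient. One explicit estimator attains all these limits without knowing the smoothness or the length of the stream. It needs neither symmetric errors nor error moments. No regular method based on a fixed number of running sums can improve the order of these limits. We also obtain the minimax risk of averaging, up to constants, for every number of batches.

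**Keywords:** online updating; Huber regression; quantile regression; divide-and-conquer; bias reduction; minimax lower bound

## 1 Introduction

### 1.1 Background

Suppose that $N$ observations arrive in $b$ batches of size $n$ and cannot be stored. For least squares this costs nothing, because the full-data estimator is a function of two running sums. Robust regression has no such formula. A common substitute is to fit each batch separately and accumulate the fits. Memory is then constant, and the batches can be processed in any order or in parallel.

Averaging reduces variance but leaves bias unchanged. A local M-estimator generally has bias of order $1/n$, which is negligible against $N^{-1/2}$ only when $b=o(\sqrt N)$. A stream with batches of a given size eventually violates this condition. It is therefore important to know how much of the restriction can be removed by a better choice of batch statistics.

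### 1.2 Related Works

Tao and Wang (2022) average local Huber estimators with Gram-matrix weights. Their Oracle property rests on their condition (N5), which requires $b=o(\sqrt N)$. Related weighted aggregates appear in Lin and Xi (2011), Zhu et al. (2021) and Wang et al. (2022). For smooth losses, Zhang et al. (2013) reach order $N^{2/3}$ batches by a bias correction, and Rosenblatt and Nadler (2016) describe the error of plain averaging. For the average of ordinary quantile regression estimators, Volgushev et al. (2019) show that $b=o(\sqrt N)$ is necessary and, up to logarithms, sufficient. Franguridi et al. (2020) correct the leading bias of quantile regression. All these results concern particular local estimators.

Other methods pass a current estimate back to the data, sequentially or over several rounds (Chen et al., 2019; Luo and Song, 2020; Luo et al., 2022). They do not process batches independently and lie outside the class studied here.

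Our problem is also connected with functional estimation. Doss and Sethuraman (1989) show that removing bias can force the variance to diverge. For a known functional of smoothness $\alpha$ in a Gaussian shift model, bias of order $n^{-\alpha/2}$ is obtained by Koltchinskii and Zhilova (2021), and Zhou and Li (2019) use Fourier truncation for this problem. The gain from $n$ to $n\log n$ through approximation is known from Lepski et al. (1999), Jiao et al. (2015) and Wu and Yang (2016). Here the function to be approximated, the inverse of the population score, is itself unknown.

We borrow four tools:

- the change of variables behind density formulas for M-estimators (Skovgaard, 1990);
- the Poisson estimator of an exponential (Beskos et al., 2006);
- cutoffs built by repeated convolution (Hörmander, 1983);
- the antipodal argument for nonlinear widths (DeVore et al., 1989).

### 1.3 Motivations

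We ask for the largest number of batches when the batch statistics may be chosen freely. To our knowledge, this limit has not been determined for either loss. Theorem 3 gives the following answer.

| Error density | Huber regression | Quantile regression |
|---|---|---|
| bounded | $b=o(N^{1/2}\log N)$ | not treated |
| Lipschitz | $b=o(N^{2/3}\log N)$ | $b=o(N^{1/2}\log N)$ |
| smoothness $s$ | $b=o(N^{\frac{s+1}{s+2}}\log N)$, $s\ge0$ | $b=o(N^{\frac{s}{s+1}}\log N)$, $s\ge1$ |
| analytic | $n\gtrsim(\log N)^2/\log\log N$ | $n\gtrsim(\log N)^2/\log\log N$ |

There are two contributions behind this table. The first is a local estimator that keeps the usual asymptotic variance and has the smallest bias compatible with it. The second is a lower bound that allows arbitrary batch statistics and a nonlinear function of their sums, and hence data-dependent weights.

Section 2 gives the model and the estimator. Section 3 proves the bounds, and Section 4 discusses their scope.

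## 2 Methodology

### 2.1 Notation and Oracle Estimator

The stream consists of $N=nb$ independent copies of $z=(x,y)\in\mathbb R^p\times\mathbb R$ with law $P$. They arrive in batches $\mathcal D_1,\dots,\mathcal D_b$ of size $n$, and $p$ is fixed. The convex loss $\rho$ has one of the following derivatives.

- **Huber loss:** $\psi(u)=\max\{-k,\min(k,u)\}$. Its kinks are $\pm k$, and we put $\nu=2$.
- **Quantile loss:** $\psi(u)=\tau-1\{u<0\}$ with $0<\tau<1$. Its kink is $0$, and we put $\nu=1$.

Write $\Psi(z,\theta)=x\psi(y-x^T\theta)$, $\lambda(\theta)=E\Psi(z,\theta)$ and $J=-\nabla\lambda$.

For $s>0$ and $j=\lceil s\rceil-1$, the Hölder norm of order $s$ is the sum of the supremum norms of the derivatives up to order $j$ and the $(s-j)$-Hölder seminorms of those of order $j$. The norm of order $0$ is the supremum norm. Fix $M\ge1$ and assume the following.

**(C1)** $\|x\|\le M$, and $\lambda(\theta_0)=0$ for some $\|\theta_0\|\le M$.

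**(C2)** Given $x$, the error $\epsilon=y-x^T\theta_0$ has a density $f(\cdot\mid x)\le M$.

**(C3)** Within distance $1/M$ of each kink, one of the following holds for all $x$.

- (H) $f(\cdot\mid x)$ has Hölder norm of order $s=\alpha-\nu$ at most $M$, where $\alpha\ge2$.
- (A) $f(\cdot\mid x)$ extends holomorphically, with modulus at most $M$, to the disc of radius $1/M$ about the kink.

**(C4)** $H=J(\theta_0)\succeq I/M$.

Let $\mathcal P_\alpha$ be the class of laws given by (H), and $\mathcal P_{\rm an}$ the class given by (A). Errors may be skewed, heteroscedastic and without moments. Positive constants $c,C$ depend only on $p,\psi,M,\alpha$ and may change between lines. We write $\|Z\|_2=(E\|Z\|^2)^{1/2}$.

Let $\widehat\theta_m$ be a measurable minimizer of $\sum_{i=1}^m\rho(y_i-x_i^T\theta)$ over $\|\theta\|\le2M$. The Oracle estimator is $\widehat\theta_N$. An estimator $\widehat\theta$ is *Oracle equivalent* over a class if
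$$\sup_P N\,E\|\widehat\theta-\widehat\theta_N\|^2\to0 .$$
Let $\bar\xi_m$ be the average of $H^{-1}\Psi(z_i,\theta_0)$ over $m$ observations. Put $r=1/(8M^6)$ and $\mathcal B=\{\theta:\|\theta-\theta_0\|\le2r\}$.

**Lemma 1.** The following hold uniformly over either class.

(a) On $\mathcal B$, the matrix $J$ is symmetric and Lipschitz, $J\succeq I/(2M)$, and $E\|\Psi(z,\theta)-\Psi(z,\theta_0)\|^2\le C\|\theta-\theta_0\|$.

(b) On $\mathcal B$, the map $\lambda$ is one-to-one and $\|\lambda(\theta)\|\ge\|\theta-\theta_0\|/(2M)$. Its inverse maps a ball $\{\|u\|\le c\}$ into $\{\|\theta-\theta_0\|\le r/2\}$. Under (H), the inverse has Hölder norm of order $\alpha$ at most $C$ on that ball. Under (A), it extends holomorphically to the corresponding complex ball, with norm at most $C$.

(c) $P(\|\widehat\theta_m-\theta_0\|>t)\le Ce^{-cmt^2}$ for all $t>0$, with constants free of $\alpha$.

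(d) $N\,E\|\widehat\theta_N-\theta_0-\bar\xi_N\|^2\to0$.

*Proof.* Let $G_x(t)=E\{\psi(\epsilon-t)\mid x\}$, so that $\lambda(\theta)=E\{xG_x(x^T(\theta-\theta_0))\}$. For the Huber loss, $G_x''(t)=f(t-k\mid x)-f(t+k\mid x)$ almost everywhere. For the quantile loss, $G_x'(t)=-f(t\mid x)$. Thus near $\theta_0$ the map $\lambda$ has bounded Hölder norm of order $\alpha$, or a bounded holomorphic extension.

In every case $G_x'$ is $2M^2$-Lipschitz on $|t|\le1/(2M)$, using Cauchy's estimate under (A). Hence $J$ is $2M^5$-Lipschitz on $\mathcal B$, and the choice of $r$ gives $J\succeq I/(2M)$. The last bound in (a) follows from (C1) and (C2). Part (b) follows from the strong monotonicity of $-\lambda$ and the real or holomorphic inverse function theorem.

For (c), let $Q_m(\theta)=m^{-1}\sum_i\{\rho(y_i-x_i^T\theta)-\rho(\epsilon_i)\}$. Its mean is at least $\|\theta-\theta_0\|^2/(4M)$ on $\mathcal B$. Its centered increments are sub-Gaussian with scale $C\|\theta-\theta'\|/\sqrt m$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives
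$$\sup_{\|\theta-\theta_0\|\le t}|Q_m-EQ_m|\le Ct(1+u)/\sqrt m$$
with probability at least $1-2e^{-u^2}$. For $C/\sqrt m\le t\le r$, take $u=c\sqrt m\,t$. Then $Q_m$ is positive on the sphere of radius $t$, and convexity puts every minimizer inside it. Other values of $t$ follow by adjusting constants, since $\|\widehat\theta_m-\theta_0\|\le3M$.

For (d), take any sequence of laws and pass to a subsequence along which $H$ converges. By (a), for fixed $t\in\mathbb R^p$,
$$NQ_N(\theta_0+t/\sqrt N)=-t^TH\sqrt N\bar\xi_N+t^THt/2+o_p(1).$$
When a convex process has such a pointwise expansion, with a tight linear coefficient and a positive definite quadratic part, its minimizer is within $o_p(1)$ of that of the quadratic (Hjort and Pollard, 1993). Part (c) and the boundedness of $\Psi$ give uniform integrability. ∎

### 2.2 Additive Updating Schemes

An *additive scheme* consists of a statistic $T(\mathcal D)\in\mathbb R^K$, integrable under every law in the class, and a map $g:\mathbb R^K\to\mathbb R^p$. Both may depend on $n$ and $b$. Its output is
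$$\widehat\theta=g\Big(\frac1b\sum_{t=1}^bT(\mathcal D_t)\Big).\tag{1}$$
It is a *plain average* if $K=p$ and $g$ is the identity.

Let $\Lambda$ be the Lipschitz constant of $g$ on the set of means $\{E_PT\}$. Define
$$\operatorname{Bias}=\sup_P\|g(E_PT)-\theta_0(P)\|,\qquad v=\Lambda^2\sup_PE_P\|T-E_PT\|^2,\tag{2}$$
with $v=\infty$ if either factor is infinite.

A sequence of schemes is *regular* if $K$ is fixed, $\sup_PE\|T-ET\|^2=O(1/n)$, and $g$ is uniformly Lipschitz on a neighborhood of fixed radius of the set of means. Chebyshev's inequality then gives, uniformly in $P$,
$$\widehat\theta=g(E_PT)+O_p(N^{-1/2}).\tag{3}$$
The estimator of Tao and Wang (2022), with local fits restricted to a bounded set as above, is regular. It has $T=(X^TX/n,\;X^TX\widehat\theta_n/n)$ and $g(U,V)=U^{-1}V$, where $X$ is the batch design matrix.

### 2.3 Fourier-Corrected Updating Estimator

Let $\Phi_\sigma$ be a kernel approximating a point mass at zero. The substitution $u=\lambda(\theta)$ shows that $\Phi_\sigma(\lambda(\theta))\det J(\theta)$ approximates a point mass at $\theta_0$. We estimate this weight almost without bias and integrate a Newton step against it.

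**The kernel.** Fix an even smooth function $\chi$ that equals $1$ on $[-1/2,1/2]$ and is supported in $[-1,1]$. Let $\varphi(t)=(2\pi)^{-1}\int\chi(\omega)e^{i\omega t}d\omega$. For $\sigma\ge4$, let $U$ be a sum of $L=\lfloor\sigma/4\rfloor$ independent uniform variables on $[-1,1]$, and define
$$\chi_\sigma(\omega)=E\chi\Big(\frac{\omega-U}{\sigma}\Big),\qquad
\varphi_\sigma(t)=\frac1{2\pi}\int\chi_\sigma(\omega)e^{i\omega t}d\omega=\sigma\varphi(\sigma t)\Big(\frac{\sin t}{t}\Big)^L.\tag{4}$$
For vectors, put $\chi_\sigma(\omega)=\prod_j\chi_\sigma(\omega_j)$ and $\Phi_\sigma(u)=\prod_j\varphi_\sigma(u_j)$. The function $\chi_\sigma$ equals $1$ near zero and vanishes for $\|\omega\|_\infty>2\sigma$. Its derivatives of order $j$ are $O(\sigma^{-j})$.

Choose a tuning value $\ell\in[1,n]$, by default $\ell=\log n$, and set
$$\sigma=\sqrt{\kappa n\ell}.$$
The constant $\kappa\in(0,1]$ is fixed in the proofs and depends only on $p,\psi,M$.

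**The local estimator.** Split a batch into folds $S_1,\dots,S_{p+4}$ of size $m=\lfloor n/(p+4)\rfloor$, discarding any remainder. For $h\ge4$ define
$$\widehat J_{S,h}(\theta)=\frac1m\sum_{i\in S}x_ix_i^T\dot\psi_h(y_i-x_i^T\theta),$$
where $\dot\psi_h(u)=1\{|u|\le k\}$ for the Huber loss and $\dot\psi_h=\varphi_h$ for the quantile loss. The folds are used as follows.

1. Fold $S_1$ gives the ordinary local estimator $\widetilde\theta$.
2. Fold $S_2$ gives $\widehat A$, the inverse of $\widehat J_{S_2,\sqrt n}(\widetilde\theta)$ after all eigenvalues below $1/(2M)$ are raised to $1/(2M)$.
3. Fold $S_3$ gives the average score $\widehat\lambda(\theta)$ and the Newton map $\mathcal N(\theta)=\theta+\widehat A\widehat\lambda(\theta)$.
4. Write $S_4=\{z_1,\dots,z_m\}$, $\mu=m/2$ and $\pi_j=e^{-\mu}\mu^j/j!$. This fold gives the real number
$$\widehat\Phi(\theta)=\frac1{(2\pi)^p}\sum_{j=0}^m\pi_j\int\chi_\sigma(\omega)\prod_{l=1}^j\Big(1+\frac{i\omega^T\Psi(z_l,\theta)}{\mu}\Big)d\omega.\tag{5}$$
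5. The remaining folds give $\widehat d(\theta)$, the determinant of the matrix whose $j$th column is the $j$th column of $\widehat J_{S_{4+j},\sigma^2}(\theta)$.

Set
$$T^\circ=\mathcal N(\widetilde\theta)+\int_{\|\theta-\widetilde\theta\|\le r}\{\mathcal N(\theta)-\mathcal N(\widetilde\theta)\}\,\widehat\Phi(\theta)\,\widehat d(\theta)\,d\theta.\tag{6}$$
Let $T_\ell$ be the average of $T^\circ$ over the $p+4$ cyclic rotations of the folds. The Fourier-corrected updating (FCU) estimator is the plain average of these local estimators.

> **Algorithm 1: FCU estimator**
>
> **Input:** batches $\mathcal D_1,\dots,\mathcal D_b$.
>
> 1. Set $V=0\in\mathbb R^p$.
> 2. For $t=1,\dots,b$, add $T_\ell(\mathcal D_t)$ to $V$ and discard $\mathcal D_t$.
>
> **Output:** $\widehat\theta^{\,fcu}=V/b$.

## 3 Properties of the Online Updating Estimators

### 3.1 Bias and Asymptotic Linearity

**Theorem 1.** For $n\ge n_0(p,\psi,M)$ and $1\le\ell\le n$,
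$$\|ET_\ell-\theta_0\|\le\begin{cases}C(n\ell)^{-\alpha/2},&P\in\mathcal P_\alpha,\\ C\exp(-c\sqrt{n\ell}),&P\in\mathcal P_{\rm an}.\end{cases}\tag{7}$$
Over either class,
$$E\|T_\ell-\theta_0-\bar\xi_n\|^2\le Cn^{-3/2}e^{\ell/4}.\tag{8}$$

The proof uses two lemmas. The first describes the accuracy of the kernel.

**Lemma 2.** Let $\phi$ be a measurable function on $\mathbb R^d$ with $|\phi|\le C_1$. If its Hölder norm of order $s>0$ on $\{\|u\|\le c_1\}$ is at most $C_1$, then
$$\Big|\int\phi\,\Phi_\sigma-\phi(0)\Big|\le C\sigma^{-s}.$$
If it extends holomorphically from that ball to the complex ball, with modulus at most $C_1$, the bound is $Ce^{-c\sigma}$. Here the constants depend on $d,s,c_1,C_1$.

*Proof.* The kernel is a Schwartz function whose Fourier transform is $1$ near zero. Therefore $\int q\,\Phi_\sigma=q(0)$ for every polynomial $q$. The inequality $|\sin t/t|\le(1+t^2/3)^{-1/2}$ gives
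$$|\Phi_\sigma(u)|\le(1+\|u\|^2/3)^{-L/2}\prod_j\sigma|\varphi(\sigma u_j)|.\tag{9}$$

In the Hölder case, let $q$ be the Taylor polynomial of degree $\lceil s\rceil-1$. Since $\phi$ is bounded, $|\phi-q|\le C\|u\|^s$ everywhere. Integrating against Eq. (9) proves the claim.

In the analytic case, the homogeneous Taylor term of degree $j$ is bounded by $C_1(\|u\|/c_1)^j$. Let $q$ be the Taylor polynomial of degree $j_0=\lfloor\eta L\rfloor$. For $\|u\|\le c_1/2$ we have $|\phi-q|\le C_12^{-j_0}$. For $\|u\|>c_1/2$,
$$|\phi-q|\le3C_1(2\|u\|/c_1)^{j_0}\le3C_1(1+\|u\|^2/3)^{L/4},$$
provided $\eta=\eta(c_1)>0$ is small. By Eq. (9), the error is at most $C2^{-j_0}+C(1+c_1^2/12)^{-L/4}$. ∎

The second lemma shows that Eq. (5) is nearly unbiased and is concentrated near $\theta_0$.

**Lemma 3.** If $\kappa$ is small enough, then for every $\theta$,
$$|E\widehat\Phi(\theta)-\Phi_\sigma(\lambda(\theta))|\le Ce^{-cn},\tag{10}$$
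$$\|\widehat\Phi(\theta)\|_2\le C\sigma^pe^{\ell/16}\big(1+\sqrt n\|\lambda(\theta)\|\big)^{-(p+4)}.\tag{11}$$
Moreover, $|\widehat\Phi(\theta)|\le C\sigma^pe^{C_0\kappa\ell}$, where $C_0$ depends only on $p,\psi,M$.

*Proof.* Write $\lambda=\lambda(\theta)$. The product in Eq. (5) has mean $(1+i\omega^T\lambda/\mu)^j$, and
$$\sum_{j\ge0}\pi_j(1+i\omega^T\lambda/\mu)^j=e^{i\omega^T\lambda}.$$
By the Cauchy–Schwarz inequality, on the support of $\chi_\sigma$ the terms with $j>m$ contribute at most
$$\Big(\sum_{j>m}\pi_j\Big)^{1/2}\exp\Big\{\frac{(\omega^T\lambda)^2}{2\mu}\Big\}\le e^{-c_0n+C_0\kappa\ell},$$
with $c_0$ depending only on $p$. Since $\ell\le n$ and the support has volume $O(n^p)$, Eq. (10) follows for small $\kappa$.

For $j\le m$ put $Y_j=\mu^{-1}\sum_{l\le j}\Psi(z_l,\theta)$, and write the product as $e^{i\omega^TY_j}F_j(\omega)$. For complex $w$ we have $|(1+w)e^{-w}|\le e^{|w|^2/2}$. Hence the entire function $F_j$ satisfies $|F_j(\omega)|\le\exp(C_0\|\omega\|^2/n)$ on $\mathbb C^p$.

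Apply Cauchy's estimate on discs of radius $\sigma$ and enlarge $C_0$. Each derivative of $\chi_\sigma F_j$ of order $j'\le p+4$ is then at most $C\sigma^{-j'}e^{C_0\kappa\ell}$. Integration by parts in the largest coordinate of $Y_j$ gives
$$\Big|\int\chi_\sigma(\omega)F_j(\omega)e^{i\omega^TY_j}d\omega\Big|\le C\sigma^pe^{C_0\kappa\ell}(1+\sigma\|Y_j\|)^{-(p+4)}.\tag{12}$$
This proves the deterministic bound.

For $\mu/2\le j\le m$ we have $\|EY_j\|\ge\|\lambda\|/2$, so Hoeffding's inequality gives $P(\|Y_j\|<\|\lambda\|/4)\le e^{-cn\|\lambda\|^2}$. The indices $j<\mu/2$ have total weight at most $e^{-cn}$. As $\lambda$ is bounded and $\sigma\ge\sqrt{\kappa n}$,
$$\sum_{j\le m}\pi_jE(1+\sigma\|Y_j\|)^{-2(p+4)}\le C(1+\sqrt n\|\lambda\|)^{-2(p+4)}.$$
Jensen's inequality and Eq. (12) give Eq. (11) once $C_0\kappa\le1/16$. ∎

*Proof of Theorem 1.* We first study $T^\circ$. Write $\gamma=\sigma^{-\alpha}$ under (H) and $\gamma=e^{-c\sigma}$ under (A), with $c$ small. Since $\sigma\le n$, terms of order $e^{-c'n}$ are $O(\gamma)$.

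**Step 1: the derivative estimates.** For $\theta\in\mathcal B$,
$$E\|\widehat J_{S,h}(\theta)-E\widehat J_{S,h}(\theta)\|^2\le Ch/m.$$
For the quantile loss this uses (C2) and $\int\varphi_h^2\le Ch$. The estimator $\widehat J_{S,h}$ is unbiased for the Huber loss. For the quantile loss, Lemma 2 applied to $f(x^T(\theta-\theta_0)+\cdot\mid x)$ bounds its bias by $Ch^{-(\alpha-1)}$ or $Ce^{-ch}$.

The columns defining $\widehat d$ are independent, so $E\widehat d=\det E\widehat J_{S,\sigma^2}$. Using $2(\alpha-1)\ge\alpha$ and Hadamard's inequality, we obtain on $\mathcal B$
$$|E\widehat d-\det J|\le C\gamma,\qquad\|\widehat d\|_2\le C\ell^{p/2}.\tag{13}$$

Raising eigenvalues is a Frobenius projection onto a convex set containing $H$. Thus $\|\widehat A\|\le2M$ and, conditionally on $\widetilde\theta\in\mathcal B$,
$$\|\widehat A-H^{-1}\|_2\le C\big(n^{-1/4}+\|\widetilde\theta-\theta_0\|\big).\tag{14}$$

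**Step 2: an inaccurate pilot.** Let $\mathcal G=\{\|\widetilde\theta-\theta_0\|\le r/2\}$. Lemma 1(c) gives $P(\mathcal G^c)\le Ce^{-cn}$, with $c$ free of $\kappa$ and $\alpha$. The Newton map is bounded on the domain of integration and $|\widehat d|\le C\sigma^{2p}$. So Lemma 3 gives $\|T^\circ\|\le Cn^{3p}e^{C_0\kappa n}$. For small $\kappa$, the event $\mathcal G^c$ therefore contributes at most $Ce^{-cn}$ to the first and second moments below. We now fix $\kappa$.

On $\mathcal G$, the domain $\Omega=\{\|\theta-\widetilde\theta\|\le r\}$ lies in $\mathcal B$ and contains the ball of radius $r/2$ about $\theta_0$.

**Step 3: the bias.** Condition on $S_1,S_2$, work on $\mathcal G$, and put $\bar{\mathcal N}(\theta)=\theta+\widehat A\lambda(\theta)$. The three factors in the integral of Eq. (6) are conditionally independent. Also $\int_{\mathcal B}|\Phi_\sigma(\lambda(\theta))|d\theta\le C$, by a change of variables. Equations (10) and (13) yield
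$$E(T^\circ\mid S_1,S_2)=\bar{\mathcal N}(\widetilde\theta)+\int_\Omega\{\bar{\mathcal N}(\theta)-\bar{\mathcal N}(\widetilde\theta)\}\Phi_\sigma(\lambda(\theta))\det J(\theta)\,d\theta+O(\gamma).$$
The substitution $u=\lambda(\theta)$ turns the integral into $\int\phi\,\Phi_\sigma$, where
$$\phi(u)=\{\lambda^{-1}(u)+\widehat Au-\bar{\mathcal N}(\widetilde\theta)\}\,1\{u\in\lambda(\Omega)\}.$$
By Lemma 1(b), each coordinate of $\phi$ satisfies Lemma 2 with uniform constants. Since $\phi(0)=\theta_0-\bar{\mathcal N}(\widetilde\theta)$, the conditional mean of $T^\circ$ is $\theta_0+O(\gamma)$. This proves Eq. (7).

**Step 4: the linear expansion.** Let $\widehat\xi=H^{-1}\widehat\lambda(\theta_0)$ and $R(\theta)=\mathcal N(\theta)-\theta_0-\widehat\xi$. Then
$$\begin{aligned}R(\theta)={}&\{\theta-\theta_0+H^{-1}\lambda(\theta)\}+(\widehat A-H^{-1})\{\lambda(\theta)+\widehat\lambda(\theta_0)\}\\&+\widehat A\{\widehat\lambda(\theta)-\widehat\lambda(\theta_0)-\lambda(\theta)\}.\end{aligned}$$
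Put $W(\theta)=1+\sqrt n\|\theta-\theta_0\|$, condition on $S_1$, and work on $\mathcal G$. By Lemma 1(a), Eq. (14) and the independence of $S_2$ and $S_3$, the three terms have $L^2$ norms at most
$$Cn^{-1}W(\theta)^2,\qquad Cn^{-3/4}W(\widetilde\theta)W(\theta),\qquad Cn^{-3/4}W(\theta)^{1/2}.$$
Furthermore,
$$T^\circ-\theta_0-\widehat\xi=R(\widetilde\theta)+\int_\Omega\{R(\theta)-R(\widetilde\theta)\}\widehat\Phi(\theta)\widehat d(\theta)\,d\theta.$$
Minkowski's inequality, independence, Lemma 1(b) and Eqs. (11) and (13) bound the conditional $L^2$ norm of this expression by
$$Cn^{-3/4}W(\widetilde\theta)^3\Big\{1+\sigma^pe^{\ell/16}\ell^{p/2}\int W(\theta)^{-(p+2)}d\theta\Big\}.$$
The integral is $O(n^{-p/2})$, so the braces are at most $C\ell^pe^{\ell/16}\le Ce^{\ell/8}$. Lemma 1(c) gives $EW(\widetilde\theta)^6\le C$. Hence $E\|T^\circ-\theta_0-\widehat\xi\|^2\le Cn^{-3/2}e^{\ell/4}$.

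Finally, the average of $\widehat\xi$ over the rotations uses all but at most $p+3$ observations. It differs from $\bar\xi_n$ by $O(n^{-2})$ in mean square, and Eq. (8) follows. ∎

### 3.2 A Lower Bound for All Additive Schemes

From now on $M\ge M_0(p,\psi)$, so that the classes contain the laws constructed below.

**Theorem 2.** For any additive scheme with $K$ statistics and any $n\ge1$, put $\ell=\min\{\log(3nK+v),\,n\}$. Then
$$\operatorname{Bias}\ge\begin{cases}c\,(K^2n\ell)^{-\alpha/2}&\text{over }\mathcal P_\alpha,\\ c\exp(-CK\sqrt{n\ell})&\text{over }\mathcal P_{\rm an}.\end{cases}\tag{15}$$

The proof moves $\theta_0$ by transferring mass between the two tails. Along this path, the mean of each batch statistic is nearly a polynomial of degree $O(\sqrt{n\ell})$. The $K$ means therefore cannot track all the ways in which the density may oscillate near a kink.

*Proof.* **Step 1: a family of laws.** For the quantile loss, put $k=1$. Let $f_0$ be a uniform density on an interval containing $[-3k,3k]$, chosen so that $\int\psi f_0=0$. Let $f_1$ be a multiple of $1_{[2k,3k]}-1_{[-3k,-2k]}$. With the right multiple, there is $a>0$ such that
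$$\int\psi(y-t)f_0(y)dy=-at,\qquad\int\psi(y-t)f_1(y)dy=a\qquad(|t|\le k).$$
Fix $0<u_0\le k/16$ with $2u_0|f_1|\le f_0/4$. Fix a smooth $\zeta$ supported in $(-k,k)$ and equal to $1$ on $[-k/2,k/2]$.

Let $\phi$ be a real trigonometric polynomial of period $2u_0$ and degree at most $D$, where $D\ge1$. Define
$$w_\phi(y)=-a(\zeta\phi)''(y-k)\ \ \text{(Huber)},\qquad w_\phi(y)=-a(\zeta\phi)'(y)\ \ \text{(quantile)}.$$
Then $\int w_\phi=0$. Integration by parts gives $\int\psi(y-t)w_\phi(y)dy=a\phi(t)$ for $|t|\le k/2$.

Require $\|\phi\|_\infty\le\delta$, where $\delta=cD^{-\alpha}$ under (H) and $\delta=ce^{-CD}$ under (A). Bernstein's inequalities state that
$$\|\phi^{(j)}\|_\infty\le(\pi D/u_0)^j\delta,\qquad|\phi(t+it')|\le\delta e^{\pi D|t'|/u_0}.\tag{16}$$
With suitable constants in $\delta$, we thus have $\delta\le u_0$, $\|\phi'\|_\infty\le1/2$ and $|w_\phi|\le CD^2\delta f_0\le f_0/4$. For $|u|\le2u_0$, the function
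$$f_{u,\phi}=f_0+uf_1+w_\phi$$
is then a density between $f_0/2$ and $3f_0/2$.

Under $P_{u,\phi}$, let $y$ have this density. Independently, let $x$ have first coordinate $1$ and independent random signs as its other coordinates. For $|t|\le k/2$,
$$\lambda(te_1)=a\{u-t+\phi(t)\}e_1 .$$
So $\theta_0=t_{u,\phi}e_1$, where
$$t_{u,\phi}=u+\phi(t_{u,\phi}),\qquad|t_{u,\phi}|\le k/4,\tag{17}$$
and $H\succeq aI/2$.

Within $k/4$ of a kink, the error density is either constant or a constant minus a translate of $a\phi^{(\nu)}$. By Eq. (16) and interpolation, the latter has Hölder norm of order $\alpha-\nu$ at most $CD^\alpha\delta$. On a fixed complex disc its modulus is at most $Ce^{CD}\delta$. Hence $P_{u,\phi}$ belongs to the class under consideration.

**Step 2: matching the low-order coefficients.** The mean $\Gamma(u,\phi)=E_{u,\phi}T$ is a polynomial in $u$ of degree at most $n$, with coefficients continuous in $\phi$. Put
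$$q_\phi(u)=\Gamma(u,\phi)-\Gamma(u,-\phi),\qquad d=\min\{n,\lceil A\sqrt{n\ell}\,\rceil\},\qquad D=K(d+1),$$
where the constant $A\ge1$ is chosen below.

Map $\phi$ to the Chebyshev coefficients of orders $0,\dots,d$ of $q_\phi$ on $[-u_0,u_0]$. This is an odd continuous map from the $2D$-dimensional sphere $\{\|\phi\|_\infty=\delta\}$ to $\mathbb R^D$. By the Borsuk–Ulam theorem it has a zero $\phi$.

Choose $u^*\in[-u_0,u_0]$ with $|\phi(u^*)|=\delta$, and write $t_\pm=t_{u^*,\pm\phi}$. By Eq. (17), $t_+-t_-=\phi(t_+)+\phi(t_-)$. Both summands are within $\delta/2$ of $\phi(u^*)$, so $|t_+-t_-|\ge\delta$. Therefore
$$2\operatorname{Bias}\ge\delta-\|g(\Gamma(u^*,\phi))-g(\Gamma(u^*,-\phi))\|.\tag{18}$$
If $d=n$, then $q_\phi\equiv0$ and $\operatorname{Bias}\ge\delta/2$.

**Step 3: the remaining coefficients.** Suppose $d<n$. Then $\ell=\log(3nK+v)<n$, and in particular $v$ is finite. For $u=u_1+iu_2$ with $|u_1|\le2u_0$, and for real $|\eta|\le1$,
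$$|f_{u,\eta\phi}|\le(1+Cu_2^2)^{1/2}f_{u_1,\eta\phi},\qquad|w_\phi|\le CD^2\delta\,f_{u_1,\eta\phi}.$$
Since $\int w_\phi=0$, for any constant vector $T_0$,
$$\partial_\eta\Gamma(u,\eta\phi)=E_x\int(T-T_0)\sum_{l=1}^nw_\phi(y_l)\prod_{j\ne l}f_{u,\eta\phi}(y_j)\,dy_1\cdots dy_n .$$
Take $T_0=\Gamma(u_1,\eta\phi)$, apply the preceding bounds, and integrate over $\eta\in[-1,1]$. This gives
$$\Lambda\|q_\phi(u)\|\le CnD^2\delta\sqrt v\,e^{Cnu_2^2}.\tag{19}$$

Let $\beta=\sqrt{\ell/n}\le1$, and consider the ellipse with foci $\pm u_0$ and semiaxes $u_0\cosh\beta$ and $u_0\sinh\beta$. Inside it, $|u_1|\le2u_0$ and $nu_2^2\le C\ell$. A function analytic and bounded by $Q$ in this ellipse has $j$th Chebyshev coefficient at most $2Qe^{-j\beta}$ (Trefethen, 2013, Theorem 8.1). Apply this to each unit linear functional of $q_\phi$ and sum over $j>d$:
$$\Lambda\|q_\phi(u^*)\|\le Cn^{3/2}D^2\sqrt v\,\delta\,e^{C\ell-d\beta}\le C\delta\,e^{(C+4-A)\ell}.$$
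The second inequality uses $D\le nK$ and $d\beta\ge A\ell$. Since $\ell\ge1$, a large constant $A$ makes the bound at most $\delta/2$. Then Eq. (18) gives $\operatorname{Bias}\ge\delta/4$.

In both cases $D\le CK\sqrt{n\ell}$, and Eq. (15) follows. ∎

### 3.3 The Admissible Number of Batches

We now combine the two bounds. Say that a scheme *loses the root-$N$ rate* if $\sqrt N\|\widehat\theta-\theta_0\|\to\infty$ in probability along some sequence of laws in the class.

**Theorem 3.** Let $N\to\infty$, and let the FCU estimator use $\ell=\log n$.

(a) Over $\mathcal P_\alpha$, an Oracle equivalent plain average exists if and only if
$$b=o\big(N^{1-1/\alpha}\log N\big).\tag{20}$$
Under Eq. (20), the FCU estimator is Oracle equivalent. If $b/(N^{1-1/\alpha}\log N)\to\infty$, every regular additive scheme loses the root-$N$ rate.

(b) Over $\mathcal P_{\rm an}$, the FCU estimator is Oracle equivalent if $n\ge C(\log N)^2/\log\log N$. For each $K$ there is $c_K>0$ such that, if $n\le c_K(\log N)^2/\log\log N$, every regular additive scheme with $K$ statistics loses the root-$N$ rate. In that range for $K=p$, no plain average has worst-case mean squared error $O(1/N)$.

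*Proof.* The batches are independent, so Eq. (8) gives, for any $\ell\in[1,n]$,
$$E\|\widehat\theta^{\,fcu}-\theta_0-\bar\xi_N\|^2\le\|ET_\ell-\theta_0\|^2+Cn^{-3/2}e^{\ell/4}/b.\tag{21}$$
For $\ell=\log n$ the last term is $Cn^{-1/4}/N$. By Lemma 1(d), Oracle equivalence follows whenever $n\to\infty$ and the bias is $o(N^{-1/2})$.

Eq. (20) is equivalent to $n\log N/N^{1/\alpha}\to\infty$. It implies $\log n\asymp\log N$, and hence $N(n\log n)^{-\alpha}\to0$. The sufficient condition in (b), with $C$ large, makes the bias in Eq. (7) at most $1/N$ for large $N$. This proves both positive statements.

A regular scheme has $v=O(1)$, so the value of $\ell$ in Theorem 2 is at most $\log n+O(1)$. Under the last condition in (a), that theorem gives $\sqrt N\operatorname{Bias}\to\infty$. Under the upper restriction on $n$ in (b), we have $n\ell\le\{2c_K+o(1)\}(\log N)^2$, and the same conclusion holds for small $c_K$. By Eq. (3), the scheme loses the root-$N$ rate.

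Finally, a plain average has risk
$$\|ET-\theta_0\|^2+E\|T-ET\|^2/b.\tag{22}$$
If this is uniformly $O(1/N)$, the average is regular, which completes (b). If the average is Oracle equivalent, Lemma 1(d) shows that it is regular and that $\operatorname{Bias}=o(N^{-1/2})$. Theorem 2 then forces $N(n\log N)^{-\alpha}\to0$, which is Eq. (20). ∎

Under either sufficient condition, for fixed $P$,
$$\sqrt N\big(\widehat\theta^{\,fcu}-\theta_0\big)\xrightarrow{d}N\Big(0,\;H^{-1}E\{xx^T\psi(\epsilon)^2\}H^{-1}\Big).$$

The five error laws simulated by Tao and Wang (2022) are normal, $t(3)$, $t(3)$ with shifted outliers, a normal mixture and Cauchy. All have positive analytic densities. With independent, bounded and nondegenerate covariates, they fall under part (b) for large $M$. For these laws, the sufficient batch size drops from more than $\sqrt N$ to order $(\log N)^2/\log\log N$.

The same bounds determine what averaging can achieve beyond the threshold.

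**Theorem 4.** For all $n\ge n_0$ and $b\ge1$,
$$\inf_T\sup_{P\in\mathcal P_\alpha}E\Big\|\frac1b\sum_{t=1}^bT(\mathcal D_t)-\theta_0\Big\|^2\asymp\frac1N+\big(n\min\{\log N,\,n\}\big)^{-\alpha},$$
where the infimum is over all measurable local estimators.

*Proof.* For the upper bound, use Eqs. (7) and (21) with $E\|\bar\xi_N\|^2\le C/N$. If $b\le n^{4\alpha}$, take $\ell=\log n\asymp\log N$. Otherwise take $\ell=\min\{\log b,n\}\asymp\min\{\log N,n\}$. In that case
$$e^{\ell/4}/b\le b^{-3/4}\le n^{-3\alpha}\le(n\ell)^{-\alpha}.$$

For the lower bound, the $N$-fold products of $P_{0,0}$ and $P_{u_0/\sqrt N,\,0}$ have bounded chi-square divergence. Their parameters differ by $u_0/\sqrt N$, so Le Cam's two-point inequality gives risk at least $c/N$. For the second term, we may assume that the worst-case risk is at most $1$. Then Eq. (22) gives $v\le b$, and Theorem 2 applies with $K=p$ and $\ell\le C\min\{\log N,n\}$. ∎

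Taking $\ell=n$ in Theorems 1 and 2 also settles the problem without a variance constraint. The smallest worst-case bias attainable from $n$ observations is of order $n^{-\alpha}$ over $\mathcal P_\alpha$, and is $e^{-\Theta(n)}$ over $\mathcal P_{\rm an}$.

### 3.4 Computation Complexity

Between batches, Algorithm 1 stores one vector in $\mathbb R^p$ and a counter. With $\ell=\log n$, the work per batch does not depend on $b$.

Equations (5) and (6) form one integral over $(\theta,\omega)$. Its integrand and the volume of its domain are bounded by powers of $n$. One evaluation needs $O(n)$ arithmetic operations and kernel evaluations. We may replace the integral by the real part of a Monte Carlo estimate from polynomially many uniform points, drawn afresh for each batch. This leaves the mean unchanged and adds at most $n^{-2}$ to the variance. Theorem 1 with $\ell=\log n$ and Theorem 3 therefore hold for a version that uses $p+4$ ordinary fits and polynomially many further operations per batch.

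## 4 Conclusions and Discussions

For Huber regression with only a bounded error density, the condition $b=o(\sqrt N)$ can be improved by exactly a factor of $\log N$. Each further degree of smoothness raises the exponent, and analytic errors permit batches of polylogarithmic size. One plain average attains all these limits. Within regular additive schemes, data-dependent weights and a fixed number of extra running sums do not change their order.

The results have limits. The dimension is fixed, the covariates are bounded, and the estimator uses the constant $M$. Its constants are large, and we make no claim about performance at moderate batch sizes. The lower bounds are worst-case statements and do not cover methods that pass the current estimate to the next batch. The sharp dependence on a growing dimension $p$, or on a growing number $K$ of running sums, remains open.
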